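# Deciding Productive Corecursion in Logic Programming: A Dichotomy for Cyclic Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coinductive proof need not produce anything: the loop it closes may run forever while the answer stays finite. Komendantskaya and Li (2017) excluded this for programs that are observationally productive and have no existential variables. Their conditions are sufficient but not necessary. We determine when productivity can be decided.

Call a sort *flat* if each of its terms has finitely many infinite branches, as is the case for natural numbers and bit streams. If all existential variables have flat sorts, it is decidable whether a proof of coinductive logic programming (CoLP) forces an infinite answer. For every sort that is not flat, one existential variable of that sort makes the problem $\Pi^0_2$-complete. For programs without existential variables, we characterise productivity of all fair, non-failing SLD-derivations. This gives a polynomial-time test for those that follow a finite graph of clauses, even when their answers are irregular. Whether a CoLP proof also passes the occurs check forever is decidable if all sorts are flat, and is not semi-decidable otherwise.

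## 1 Motivation

A non-terminating logic program is useful when its partial answers keep growing. Van Emden and Nait Abdallah (1985) and Lloyd (1987) made this precise. A fair SLD-derivation *computes an infinite term at infinity* if the successive instances of its query converge to that term. Such a derivation is called *productive*. Following Komendantskaya and Li (2017), we allow the limit to contain variables.

**Example 1.1 (A ticket server).**

```
0. serve(N,[N|Out]) ← serve(s(N),Out)
```

The query `serve(0,S)` computes the stream `[0,s(0),s(s(0)),…]` at infinity.

**Example 1.2 (A server that makes no progress).**

```
0. take([X|In]) ← putback(X,In)
1. putback(X,In) ← take([X|In])
```

The derivation for `take(S)` is also infinite, and it meets a stream constructor in every round. Yet the answer never grows beyond `[X|In]`.

CoLP (Gupta et al. 2007; Ancona and Dovier 2015) represents infinite derivations finitely. It closes a subgoal by unifying it with an ancestor, without the occurs check. This rule is sound for the greatest complete Herbrand model, but it ignores productivity. For instance, it succeeds on Example 1.2.

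Komendantskaya and Li (2017) connected loop detection to computations at infinity under two conditions. The program must be *universal*: it has no *existential variables*, that is, variables that occur in a clause body but not in the head. It must also be *observationally productive*: no infinite derivation uses matching alone. They proved that every infinite fair derivation of such a program is productive, and gave a restricted loop check that certifies such a derivation.

As they point out, both conditions exclude productive derivations. Their method also does not say, for a program outside this class, which proofs are productive and which are not. This paper settles that decision problem.

## 2 The Results, Illustrated by Examples

Three variants of the server show what happens outside the two conditions.

*Variant 1. The program is not observationally productive.* We add a monitor that produces nothing:

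```
serve(N,[N|Out]) ← serve(s(N),Out), alive(N)
alive(N) ← alive(N)
```

Fair derivations for `serve(0,S)` remain productive. Their answer is irregular, but their choice of clauses is described by a finite graph.

*Variant 2. An existential variable ranges over numbers.*

```
count(N) ← eq(N,s(M)), count(M)
eq(X,X) ←
```

The query `count(N)` computes `s(s(…))`. No head contains a constructor. The answer grows only because the repeated variable `X` imposes equations on fresh variables.

*Variant 3. An existential variable ranges over streams of numbers.*

```
top(X) ← run([X|L],[X|L])
run([s(Z)|T],[Y,Z|U]) ← run(T,U)
```

A hidden stream $[a_1,a_2,\ldots]$ is read at two speeds, and the $n$-th call imposes $a_n=\mathtt s(a_{2n})$. The answer $a_1$ is infinite, but its $j$-th constructor appears only after $2^{j-1}$ calls.

*For which existential variables can an algorithm tell the productive proofs from the others?* We give three results.

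1. *For universal programs, a fair, non-failing SLD-derivation is productive exactly when its head patterns make unbounded demands on the query* (Theorem 4.1). The equations imposed by repeated head variables can be ignored. For derivations that follow a finite graph, the criterion takes polynomial time to check. This covers Variant 1.

2. *Productivity of CoLP proofs is decidable if existential variables are confined to flat sorts, and is $\Pi^0_2$-complete if any other sort is allowed* (Theorems 5.1 and 6.1). The remaining variables may range over arbitrary trees. Variants 2 and 3 lie on opposite sides of this boundary.

3. *Whether a CoLP proof unfolds into an SLD-derivation with the occurs check is decidable exactly when all sorts are flat* (Theorem 6.2).

None of the positive results assumes observational productivity.

## 3 Background: Skeletons, Productivity and Flat Sorts

We use a finite many-sorted signature $\Sigma$ of data constructors. Untyped programs are the case of one sort. Programs may use any predicate symbols, which we treat as symbols of an extra result sort $o$. Terms may be infinite and may contain variables. Terms in clauses, queries and equations are finite.

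A *direction* is a pair $(f,i)$ with $1\le i\le\mathit{arity}(f)$. Its source is the result sort of $f$, and its target is the $i$-th argument sort. The empty word $\epsilon$ is a *path* of every term, and $(f,i)\pi$ is a path of $f(t_1,\ldots,t_n)$ if $\pi$ is a path of $t_i$. A term is infinite iff it has infinitely many paths.

One sort is *reachable* from another if a possibly empty sequence of directions leads to it. A direction is *recursive* if its source is reachable from its target. A sort is *infinitary* if it has an infinite term.

**Definition 3.1 (Flat sort).** A data sort $s$ is *flat* if, for every recursive direction $(f,i)$ whose source is reachable from $s$, no argument of $f$ other than the $i$-th has an infinitary sort.

Equivalently, each term of sort $s$ has finitely many infinite branches (Appendix A.5). Sorts reachable from a flat sort are flat.

**Example 3.1.** Numbers built from `0` and `s`, streams over a finite alphabet, and tuples of these are flat. Streams of numbers and binary trees are not. The single sort of an untyped signature is flat iff all arities are at most one.

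We describe derivations by their equations, in the manner of the skeletons of Deransart and Małuszyński (1993).

**Definition 3.2 (System).** A *system* is a rooted directed graph of finite out-degree, in which every node is reachable and no edge enters the root, together with:

- for each node $v$, its own finite set $X_v$ of variables and a finite set $E_v$ of *local equations* over $X_v$;
- for each edge $e:u\to v$, finitely many *links* $t\doteq t'$, with $t$ over $X_u$ and $t'$ over $X_v$;
- an atom $Q$ over the variables of the root, called the *query*.

An *address* is a finite sequence $w$ of consecutive edges starting at the root. It has its own copy $x^w$ of each variable of its last node. We identify the root variables with their copies. The *unfolding* of the system consists of the equations $E_u^w$ and $t^w=t'^{\,we}$, for all addresses $w$ ending in $u$ and all links $t\doteq t'$ on edges $e$ leaving $u$.

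**Definition 3.3 (Skeleton).** A *skeleton* for a program and a query $Q$ is a system without local equations, formed as follows. The root has the variables of $Q$ and has $Q$ as its only body atom. Every other node carries a variant of a program clause. Each body atom $B$ has one outgoing edge, whose link is $B\doteq H$ for the head $H$ at its target.

A derivation *follows* a skeleton if its tree of clause applications is the tree of addresses. Every fair, non-failing derivation follows some skeleton, which may be infinite.

**Definition 3.4 (Productive system).** A system is *solvable* if its unfolding has a solution in possibly infinite terms. It is *finitely unifiable* if each finite subset of its unfolding has a solution in finite terms. It is *productive* if it is solvable and $\theta(Q)$ is infinite for every solution $\theta$.

To prevent endless renaming from obstructing convergence, we assume that SLD-resolution keeps the older of two variables when it identifies them.

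**Lemma 3.1 (Derivations and equations).** *A skeleton is followed by a fair, non-failing SLD-derivation iff it is finitely unifiable. In that case it is solvable, and the derivation computes an infinite term at infinity iff the skeleton is productive.*

The proof is in Appendix A.1.

In a CoLP refutation, redirect each subgoal closed by a loop to the clause used for its ancestor. The result is a finite skeleton with a solution that gives all copies of each variable the same value. We call any such skeleton a *CoLP proof*. Unification without the occurs check recognises CoLP proofs.

A CoLP proof is solvable but need not be finitely unifiable. When it is not, Definition 3.4 counts an answer made infinite by a circular binding as productive. Theorem 6.2 deals with this distinction.

## 4 Productivity of Universal Programs

Fix a set $F$ of data sorts that is closed under reachability and contains the sorts of all existential variables. Sorts in $F$, and terms of those sorts, are *inner*. All others, including atoms, are *outer*. For universal programs we take $F=\emptyset$. In Section 5, $F$ is the set of all flat sorts.

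We first *linearise* each head $H$ of a skeleton. Descend from its root through outer symbols of positive arity, and stop at every other subterm occurrence. Keep one occurrence of each outer variable. Replace each remaining stopping point $t$ by a new variable $z$, and add the local equation $z=t$.

The resulting head $H^\circ$ has no repeated variables and contains every outer variable of its node. The solutions are unchanged, apart from the values of the new variables.

**Definition 4.1 (Demand graph).** The vertices are the variables of the linearised skeleton, and the occurrences of non-variable subterms in its heads and body atoms. The arcs form the least set satisfying the following rules.

- **(D1)** A head occurrence $f(h_1,\ldots,h_n)$ has an arc labelled $(f,i)$ to each $h_i$.
- **(D2)** Each link $B\doteq H^\circ$ gives a silent arc from $B$ to $H^\circ$.
- **(D3)** If silent arcs lead from a body occurrence $f(t_1,\ldots,t_n)$ to a head occurrence $f(h_1,\ldots,h_n)$, there is a silent arc from each $t_i$ to $h_i$.

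Let $\mathrm{Dem}(t)$ be the set of words read along finite walks from $t$. The skeleton has *unbounded demand* if $\mathrm{Dem}(x)$ is infinite for some variable $x$ of the query.

The local equations play no part in this definition.

**Example 4.1.** In Variant 1, the first head becomes `serve(N,[N'|Out])`. Both the query variable `S` and the variable `Out` have a silent arc to `[N'|Out]`, which has a labelled arc to `Out`. The demand is unbounded.

In Example 1.2, rule (D3) cancels the constructor built by clause 1 against the pattern in clause 0. The two variables `In` lie on a silent cycle, and no cycle has a labelled arc. The demand is bounded.

Call a system *explicit* if it meets two conditions:

- The links on each edge $e:u\to v$ are $\tau_e(y)\doteq y$ for $y\in\mathrm{dom}\,\tau_e$, where $\tau_e$ is a partial map on $X_v$ defined on all its outer variables.
- Every outer root variable occurs in the query.

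An algebra is *separated* if its operations are injective and have pairwise disjoint ranges. The algebra of possibly infinite terms is an example.

**Lemma 4.1 (Demand Lemma).** *Let $S$ be a solvable skeleton whose existential variables are inner.*

*(a) If $S$ has unbounded demand, it is productive.*

*(b) Otherwise there is an explicit system whose solutions give the query the same values as those of $S$, in every separated algebra. If $S$ is finite, this system is finite and computable from $S$.*

*Proof Sketch.* Every demanded word is a path in every solution. If the demand on the query is bounded, then so is the demand on each variable of the skeleton. We can then expand the variables in advance, until each head matches the atom that calls it. Appendix A.2 has the full proof. ∎

**Theorem 4.1 (Productivity of universal programs).** *Let a fair, non-failing SLD-derivation for a universal program follow a skeleton $S$, finite or infinite. It computes an infinite term at infinity iff $S$ has unbounded demand. For finite $S$, this condition is decidable in polynomial time.*

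*Proof Sketch.* With bounded demand, every term in the derivation can be expressed over one finite set of variables. Each equation that changes the answer eliminates one of them, so the answer changes only finitely often. Appendix A.3 has the full proof. ∎

Variant 2 shows that this criterion is incomplete in the presence of existential variables.

## 5 Productivity with Flat Existential Variables

Now let $F$ be the set of all flat sorts. The first lemma removes the equations between terms of other sorts. The second decides what remains.

**Lemma 5.1 (Elimination Lemma).** *There is an algorithm that, given a finite, solvable, explicit system, either correctly reports that it is productive, or returns a finite, solvable system whose variables and equations all have flat sorts. In the second case, the output is productive iff the input is.*

*Proof Sketch.* We solve for an outer variable at a node and pass the resulting constraint to the callers of that node. This may create flat variables, but it lowers the number of outer variables. Appendix A.4 has the full proof. ∎

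**Lemma 5.2 (Weight Lemma).** *For finite, solvable systems whose variables and equations all have flat sorts, productivity and finite unifiability are decidable. For fixed $\Sigma$, both are decidable in polynomial time.*

*Proof Sketch.* A flat term can grow in only finitely many ways, each measured by a number. Equations fix differences between these numbers. The differences implied by the unfolding are the weights of the words of a context-free language. Appendix A.5 has the full proof. ∎

**Theorem 5.1 (Decidability of productivity).** *There is an algorithm that, given a signature and a finite, solvable skeleton whose existential variables have flat sorts, decides whether the skeleton is productive. In particular, it applies to all CoLP proofs with such variables.*

*Proof.* Build the demand graph. If the demand is unbounded, answer yes by Lemma 4.1(a). Otherwise apply Lemmas 4.1(b), 5.1 and 5.2 in turn. ∎

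By Lemma 3.1, the algorithm also decides whether a fair, non-failing SLD-derivation that follows such a skeleton computes an infinite term at infinity. That term need not be regular.

## 6 The Limits of Decidability

The main result shows that no further sort can be admitted.

**Theorem 6.1 (Dichotomy for productivity).** *Fix $\Sigma$ and a set $\Delta$ of its sorts. Consider CoLP proofs over programs whose existential variables have sorts in $\Delta$.*

1. *If every sort in $\Delta$ is flat, productivity is decidable.*
2. *Otherwise it is $\Pi^0_2$-complete. Hardness holds already for finitely unifiable proofs over observationally productive programs with three clauses and one existential variable.*

*Proof Sketch.* Part 1 follows from Theorem 5.1. Any sort that is not flat can represent a stream of numbers. Reading this stream at several speeds, as in Variant 3, simulates a counter machine. The answer gains a constructor whenever the machine executes a chosen instruction. Appendix A.6 has the full proof. ∎

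For untyped programs over a signature with a symbol of arity at least two, the boundary is therefore between no existential variables and one.

**Corollary 6.1 (Complete search for productive proofs).** *For the programs of Theorem 6.1, it is semi-decidable whether a query has a productive CoLP proof iff every sort in $\Delta$ is flat.*

*Proof.* In the flat case, enumerate the CoLP proofs and test each one. The hard programs of Appendix A.6 have one clause per predicate, so all CoLP proofs for their query have the same unfolding. The question is therefore $\Pi^0_2$-hard in the other case. ∎

It remains to ask whether a CoLP proof describes an SLD-derivation at all. This is the issue in Case 3 of Komendantskaya and Li (2017).

**Theorem 6.2 (Dichotomy for the occurs check).** *Fix $\Sigma$.*

1. *If all its sorts are flat, finite unifiability and productivity of CoLP proofs are decidable in polynomial time.*
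2. *Otherwise finite unifiability is not semi-decidable, even for productive CoLP proofs over universal, observationally productive programs with one clause.*

*Proof Sketch.* Part 1 is an instance of Lemma 5.2. For part 2, the simulated machine creates a circular binding exactly when it halts. Appendix A.6 has the full proof. ∎

## 7 Conclusions, Discussion, Related and Future Work

**Conclusions.** The two conditions of Komendantskaya and Li play different roles. Observational productivity can be replaced by an exact test. Universality can be relaxed to allow existential variables of flat sorts, and allowing any other sort destroys even semi-decidability.

**Discussion.** Theorems 4.1 and 5.1 do not decide whether a derivation fails. The first assumes that it does not. The second needs only solvability, which every CoLP proof supplies. By Theorem 6.2, over a signature with a non-flat sort, no refinement of loop detection can accept exactly the CoLP proofs that unfold into productive SLD-derivations with the occurs check.

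Finite skeletons do not describe all derivations. The Fibonacci clause

```
fibs(X,Y,[X|S]) ← add(X,Y,Z), fibs(Y,Z,S)
```

has a flat existential variable, but its calls to `add` grow longer. Our test still gives a sufficient condition here. Deleting the call to `add` leaves a finite skeleton with unbounded demand, and restoring equations cannot create a finite answer.

**Related Work.** Komendantskaya, Johann and Schmidt (2017) give a sufficient check for observational productivity. Fu and Komendantskaya (2017) study productivity at a chosen argument. Basold, Komendantskaya and Li (2019) prove coinductive entailments that have irregular proofs. These works do not decide productivity of a given proof.

Our lower bounds adapt an idea of Devienne, Lebègue and Routier (1993). They encoded the iterations of Conway (1972) by reading one list at several speeds, and so proved halting undecidable for one binary clause. Endrullis, Grabmayer and Hendriks (2009) used Conway's Fractran to prove $\Pi^0_2$-completeness of productivity for stream specifications in term rewriting. Their earlier decidability results (2008) concern a different notion of productivity and use "flat" in a different sense.

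Finite skeletons are close to instances of semi-unification, which is undecidable (Kfoury, Tiuryn and Urzyczyn 1993). The demand graph is in the spirit of the polynomial algorithm for its left-linear case (Henglein 1990), and the Weight Lemma is related to its decidable quasi-monadic case (Leiß and Henglein 1991). Theorems 4.1 and 5.1 allow repeated variables and arbitrary arities together.

The finiteness of chains of unifiers is classical (Lassez, Maher and Marriott 1988). Müller-Olm, Rüthing and Seidl (2005) use it when propagating equations backwards through programs. Ganardi et al. (2022) study reversible pushdown systems with counters, similar to those in Appendix A.5. Cerna (2023) studies unifiability of recursively generated families of equations.

**Future Work.** We have not determined the exact complexity of the problem in Theorem 5.1. The expansion in Lemma 4.1 can already be exponential. It would also be useful to know which mode restrictions make the occurs check decidable for streams of numbers.

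## Appendix A: Supplementary Materials and Full Proofs

### A.1 Equations over Infinite Terms and Proof of Lemma 3.1

We use two standard tools.

**The class graph** (Huet 1976). By naming subterms with new variables, we can arrange that all links relate variables and that all local equations have the form $x=y$ or $x=f(\vec y)$. Consider a solvable set of equations of these forms. Let $\sim$ be the least equivalence such that:

- $x\sim y$ for each equation $x=y$;
- $y_i\sim y_i'$ whenever $x\sim x'$ and both $x=f(\vec y)$ and $x'=f(\vec y\,')$ are equations.

Every solution is constant on classes. Hence the equations $x=f(\vec y)$ with $x$ in a given class all use the same symbol $f$. The *class graph* labels that class with $f$ and gives it the classes of $\vec y$ as successors. Unravel this graph, putting a distinct variable for each unlabelled class. This gives a solution $\mu$ with the following properties.

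**(U1)** Every path of $\mu(x)$ is a path of $\theta(x)$, for every solution $\theta$. This follows by induction on the path.

**(U2)** The equations are finitely unifiable iff the class graph is acyclic. Indeed, a cycle is derived from finitely many equations, and these force a term to be its own proper subterm. If there is no cycle, the class graph of each finite subset is finite and acyclic, since it maps to the full graph. Its unravelling is a finite solution.

**Clark's equality theory** (Clark 1978). Its models are the separated algebras in which $x=t$ has no solution whenever $t$ is a finite term properly containing $x$. The finite terms form a model. A finite set of equations that is solvable in some model is unifiable in finite terms.

*Proof of Lemma 3.1.* After $k$ resolution steps, the composed substitution $\sigma_k$ is an idempotent most general unifier of the $k$ equations used so far. The next step succeeds iff adding its equation leaves the set unifiable. A fair derivation eventually uses every equation of the unfolding, so if it does not fail, the skeleton is finitely unifiable. Conversely, breadth-first resolution along a finitely unifiable skeleton is fair and does not fail.

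As $k$ grows, the symbol at a position of $\sigma_k(x)$ can change only from a variable to an older variable or to a function symbol. It therefore changes finitely often, and $\sigma_k(x)$ converges to a term $\sigma_\infty(x)$. Each equation is solved by almost all $\sigma_k$, so $\sigma_\infty$ is a solution.

Unification steps preserve solutions in infinite terms. Thus every solution $\theta$ satisfies $\theta=\theta\sigma_k$ for all $k$, and every path of $\sigma_\infty(Q)$ is a path of $\theta(Q)$. It follows that $\sigma_\infty(Q)$ is infinite iff the skeleton is productive. ∎

### A.2 Proof of the Demand Lemma 4.1

Paths of elements of a separated algebra are defined as for terms. We work with the linearised skeleton.

*Step 1. Demands hold in every solution.* Let $\theta$ be a solution in a separated algebra. Suppose a silent arc leads from $t$ at node $u$ to $h$ at node $v$. We claim that for every address $w$ ending in $u$, there is an address $w'$ ending in $v$ with

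$$\theta(t^w)=\theta(h^{w'}).\tag{1}$$

The proof is by induction on the generation of arcs. For (D2), take $w'=we$, where $e$ carries the link. For (D3), apply the induction hypothesis along the silent walk in the premise, and use the injectivity of $f$.

By (1), (D1) and induction on walks, every word in $\mathrm{Dem}(t)$ is a path of $\theta(t^w)$. This proves (a).

Now assume that the demand is bounded. Call a node *good* if $\mathrm{Dem}(x)$ is finite for all its variables. The root is good.

Let $x$ be a variable of a good node. The set $\mathrm{Dem}(x)$ is prefix-closed. By Step 1 and solvability, its words are paths of a single term. So there is a finite term $\delta(x)$ that has $f$ at path $\pi$ whenever some $\pi(f,i)$ is in $\mathrm{Dem}(x)$, and has variables at all its other positions. We choose all these variables new and distinct, also for distinct $x$. The sort and shape of $\delta(x)$ are determined by $x$ and $\mathrm{Dem}(x)$.

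*Step 2. If $t$ is a subterm occurrence of a body atom at a good node, every word of $\mathrm{Dem}(t)$ is a path of $\delta(t)$.* We use induction on $t$. For variables this holds by definition.

Let $t=f(t_1,\ldots,t_n)$ and $(g,i)\pi\in\mathrm{Dem}(t)$. The corresponding walk runs silently to a head occurrence $g(\vec h)$, and $\pi\in\mathrm{Dem}(h_i)$. By (1) and solvability, $g=f$. Rule (D3) gives a silent arc from $t_i$ to $h_i$, so $\pi\in\mathrm{Dem}(t_i)$. The induction hypothesis now applies to $t_i$.

*Step 3. Every node is good.* Let $B\doteq H^\circ$ be the link from a good node to a node $v$. If $y$ occurs at path $\pi$ in $H^\circ$, then

$$\pi\cdot\mathrm{Dem}(y)\subseteq\mathrm{Dem}(H^\circ)\subseteq\mathrm{Dem}(B).\tag{2}$$

The last set is finite by Step 2. This covers all outer variables of $v$. An inner variable $y$ has $\mathrm{Dem}(y)=\{\epsilon\}$, because silent arcs preserve sorts and labelled arcs leave only outer vertices. So $v$ is good. Induction on the distance from the root completes the step.

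*Step 4. Links become explicit.* Let $B\doteq H^\circ$ be the link on an edge $e$, and suppose $\delta(H^\circ)$ has the symbol $f$ at path $\pi$. Then $\pi(f,i)\in\mathrm{Dem}(H^\circ)$ for some $i$. If the symbol belongs to $H^\circ$, this holds because its arity is positive. Otherwise it holds by (2) and the definition of $\delta$.

By (2) and Step 2, $\delta(B)$ also has $f$ at $\pi$. Since $\delta(H^\circ)$ has no repeated variables, there is a map $\tau_e$ on its variables with

$$\tau_e(\delta(H^\circ))=\delta(B).$$

In a separated algebra, the link $\delta(B)\doteq\delta(H^\circ)$ is therefore equivalent to the links $\tau_e(y)\doteq y$.

Form a system on the same graph, with the variables of the terms $\delta(x)$, these links, the local equations $\delta(E_v)$ and the query $\delta(Q)$. For inner $x$, the term $\delta(x)$ is an inner variable. Hence all outer variables of a non-root node occur in $\delta(H^\circ)$, and the system is explicit.

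A solution $\theta'$ of this system gives the solution $\theta(x^w)=\theta'(\delta(x)^w)$ of the skeleton. Conversely, Step 1 shows that any solution $\theta$ assigns to $x^w$ an instance of $\delta(x)$, so it arises in this way. The query values agree.

If the skeleton is finite, the demand graph is a finite automaton. The finite sets $\mathrm{Dem}(x)$ can then be listed, and the construction is effective. ∎

### A.3 Proof of Theorem 4.1

By Lemma 3.1, $S$ is solvable and finitely unifiable, and it suffices to characterise its productivity. Unbounded demand implies productivity by Lemma 4.1(a).

Suppose the demand is bounded, and take the explicit system of Lemma 4.1(b). Since $F=\emptyset$, every $\tau_e$ is total. Composing these maps along an address expresses each variable copy as a finite term over the finite set $Y$ of root variables. Substitute these terms into all copies of the local equations. We obtain a countable set $\Gamma$ of equations over $Y$. Its solutions are exactly the restrictions to $Y$ of the solutions of the system.

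Since $S$ is finitely unifiable, the compactness theorem gives a solution of its unfolding in a model of Clark's equality theory. This model is separated, so Lemma 4.1(b) shows that it also solves $\Gamma$. Hence every finite subset of $\Gamma$ is unifiable in finite terms.

Unify the equations of $\Gamma$ one at a time, without introducing variables. Each step either leaves the unifier unchanged or removes a variable from the terms it assigns to $Y$. There are thus at most $|Y|$ changes. The final unifier solves all of $\Gamma$ in finite terms. It gives the query a finite value, so $S$ is not productive.

For finite $S$, the demand graph has linearly many vertices. It can be built in polynomial time by applying (D3) until no arc is added. The demand is unbounded iff a cycle containing a labelled arc is reachable from a query variable. ∎

### A.4 Proof of the Elimination Lemma 5.1

While some node $v$ has a local equation of outer sort, choose one and proceed as follows, reading it in either order.

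*Case 1: $x=x$.* Delete it.

*Case 2: neither side is a variable.* By solvability, both sides have the same root symbol. Replace the equation by the equations between their arguments.

*Case 3: $x=t$, where $t$ properly contains $x$.* Report that the system is productive.

To justify this, take any solution and an address $w$ ending in $v$. The value of $x^w$ has an infinite branch that repeats a path from the root of $t$ to $x$. Every sort on this branch reaches the sort of $x$, so none is flat. Following the links back along $w$ expresses $x^w$ as a finite term over flat variables and outer root variables. The infinite branch passes through one of these variables, which must be an outer root variable. That variable has an infinite value and occurs in the query.

*Case 4: $x=t$, where $x$ does not occur in $t$.* Perform three operations in order. Each preserves the set of query values.

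(i) Consider each edge $e:u\to v$ and each variable $z$ of $t$ outside $\mathrm{dom}\,\tau_e$. Such a $z$ is flat. Add a new variable $z_e$ of its sort to $X_u$, and set $\tau_e(z)=z_e$. This only introduces the name $z_e^w$ for the value of $z^{we}$.

(ii) For each edge $e:u\to v$, add $\tau_e(x)=\tau_e(t)$ to $E_u$ and remove $x$ from $\mathrm{dom}\,\tau_e$. The remaining equations imply

$$x^{we}=t^{we}=\tau_e(t)^w.$$

In their presence, the new equation at $w$ is equivalent to the removed link $\tau_e(x)^w=x^{we}$. This also holds when $u=v$.

(iii) Delete the equation $x=t$ and the variable $x$. Substitute $t$ for $x$ in the remaining equations of $E_v$, in the terms $\tau_e(y)$ on edges leaving $v$, and in the query if $v$ is the root. After (ii), these are all the occurrences of $x$. The value of each deleted copy $x^w$ can be recovered as that of $t^w$.

The system remains explicit, since the new variables are flat and no variable other than $x$ disappears from the query.

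Case 4 lowers the total number of outer variables. Cases 1 and 2 preserve that number and lower the total size of the local equations. So the procedure terminates.

Suppose it ends without using Case 3. Keep only the flat variables, the local equations and the links of flat sort. These equations contain only flat variables. As the new query, take an atom listing the flat variables of the current query.

Every solution of the full system restricts to a solution of this one. Conversely, a solution of this one extends to the full system: assign variables to the outer root variables, and define the other outer copies by their links. If the new query has a finite value, so does the old query under this extension. Thus one system admits a finite query value iff the other does. ∎

### A.5 Proof of the Weight Lemma 5.2

Put the system into the form used for class graphs in A.1.

*Step 1. Measuring flat terms.* The *route* $r(\pi)$ of a sequence of directions is obtained by deleting its recursive directions. Let $R(s)$ be the set of routes of the sequences leading from sort $s$ to an infinitary sort. This set is finite and computable, since each non-recursive direction leaves a strongly connected component of sorts for good. It is empty unless $s$ is infinitary. For a variable $x$, write $R(x)$ for the set belonging to its sort.

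For $t$ of flat sort $s$ and $\rho\in R(s)$, let $|t|_\rho\in\mathbb N\cup\{\infty\}$ count the paths of $t$ that have route $\rho$ and end in an infinitary sort. Let $f$ have a flat result sort, let $s_i$ be its $i$-th argument sort, and let $\rho\in R(s_i)$. Then

$$|f(t_1,\ldots,t_n)|_{r(f,i)\rho}=|t_i|_\rho+c,\tag{3}$$

where $c=1$ if $(f,i)$ is recursive and $\rho=\epsilon$, and $c=0$ otherwise.

To see this, suppose first that $(f,i)$ is recursive. By flatness, the other arguments contribute nothing, and the empty path contributes $c$. Now suppose $(f,i)$ is not recursive. Since $s_i$ is infinitary, flatness implies that $f$ has no recursive direction. The paths counted on the left are then exactly those that start with $(f,i)$ and continue with a path counted on the right.

The same observation justifies the description of flatness in Section 3. Two infinite branches of a flat term can separate only along non-recursive directions, so they have different routes. There are therefore finitely many of them. For a non-flat sort, the term $C(\Omega)$ in A.6 has infinitely many infinite branches.

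*Step 2. A weighted graph.* The vertices are pairs $(x,\rho)$, where $x$ is a variable of the unfolding and $\rho\in R(x)$. The arcs are as follows.

- An equation $x=y$ gives arcs of weight $0$ from $(x,\rho)$ to $(y,\rho)$.
- An equation $x=f(\vec y)$ gives, for each $i$ and $\rho\in R(y_i)$, an arc from $(x,r(f,i)\rho)$ to $(y_i,\rho)$. Its weight is the number $c$ in (3).
- Every arc has a reverse arc of opposite weight.

Suppose a walk of weight $k$ leads from $(x,\rho)$ to $(y,\rho')$. By (3), every solution $\theta$ of the equations used in the walk satisfies

$$|\theta(x)|_\rho=|\theta(y)|_{\rho'}+k,\tag{4}$$

where $\infty+k=\infty$.

We also claim that if $x\sim x'$, then for every $\rho\in R(x)$ a walk of weight $0$ leads from $(x,\rho)$ to $(x',\rho)$. The pairs with this property form an equivalence that contains the equations $x=y$. Suppose $(x,x')$ is such a pair, with $x=f(\vec y)$ and $x'=f(\vec y\,')$. From $(y_i,\rho)$, go backwards to $(x,r(f,i)\rho)$, across to $(x',r(f,i)\rho)$, and forwards to $(y_i',\rho)$. The first and last weights cancel. So this equivalence contains $\sim$, which proves the claim.

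*Step 3. The system is productive iff, for some query variable $x$ and some $\rho$, the weights of walks from $(x,\rho)$ are unbounded above.* If they are unbounded, (4) shows that $\theta(x)$ is infinite in every solution.

Conversely, suppose the system is productive. Then $\mu(x)$ is infinite for some query variable $x$. An infinite branch gives equations $x_j=f_j(\ldots,y_j,\ldots)$ for $j\ge0$, with

$$x\sim x_0\quad\text{and}\quad y_j\sim x_{j+1}.$$

Only finitely many directions on this branch are non-recursive. Let $\rho_j$ be the route of the part starting at $x_j$, so that $\rho_j\in R(x_j)$. There is an arc from $(x_j,\rho_j)$ to $(y_j,\rho_{j+1})$. Its weight is non-negative, and equals $1$ for all large $j$. Joining these arcs by the walks of weight $0$ from Step 2 gives walks of unbounded weight.

*Step 4. The system is finitely unifiable iff no closed walk has positive weight.* A closed walk uses finitely many equations. If they have a finite solution, its weight is $0$ by (4).

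If the system is not finitely unifiable, (U2) gives a cycle in the class graph. All its directions are recursive. The construction in Step 3, with all routes empty, turns it into a closed walk of positive weight.

*Step 5. Deciding the two conditions.* A pushdown automaton can follow walks and emit their arc weights. Its state records a variable of the finite system and a route. Its stack records the address. Local equations leave the stack unchanged. A link on $e$ pushes $e$ when followed towards the child, and pops $e$ when followed back. Thus the weight sequences of walks from a root vertex form an effectively context-free language over $\{-1,0,1\}$.

A closed walk can be rotated to start at its shortest address $w$. It then visits only extensions of $w$, and this part of the unfolding depends only on the last node of $w$. So it suffices to consider, for each state, the runs from that state with empty stack back to the same configuration. Closed walks can be repeated. Hence one of positive weight exists iff one of these finitely many context-free languages has weights unbounded above.

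It remains to test a non-empty context-free language for unbounded weights. Take a grammar with $N$ nonterminals, none of them useless, and right-hand sides of length at most two. Let $m_h(A)$ be the greatest weight of a derivation tree for $A$ with at most $h$ nonterminals on each branch, or $-\infty$ if there is none. The vector $m_{h+1}$ is obtained from $m_h$ by sums and maxima.

If $m_{N+1}=m_N$, the sequence is stationary and the weights are bounded. Conversely, if the weights are bounded, no repeatable context $A\Rightarrow^*\alpha A\beta$, with $\alpha,\beta$ terminal words, has positive weight. Removing repeated nonterminals along branches then never lowers the weight of a tree, so $m_{N+1}=m_N$.

These numbers have polynomially many bits. For fixed $\Sigma$, the number of routes is constant, and the whole procedure takes polynomial time. ∎

### A.6 Proofs of Theorems 6.1 and 6.2

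*Upper bounds.* Theorem 6.1(1) follows from Theorem 5.1. For Theorem 6.2(1), split each link into links between its arguments and apply Lemma 5.2.

By (U1), a CoLP proof is productive iff, for every $k$, the class graph has a walk of length $k$ from some query variable. Each such walk has a finite derivation from the equations. Productivity is therefore in $\Pi^0_2$.

*Step 1. Streams of numbers in any non-flat sort.* Let $s$ be non-flat. There is a recursive direction $(f,i)$, with source $a$ reachable from $s$, such that some argument $j\ne i$ of $f$ has an infinitary sort. From that sort we can reach a sort $b$ that lies on a cycle of directions.

Take a tuple $\vec W$ with one variable of each data sort. A sequence of directions defines a term with one hole, when all other argument places are filled from $\vec W$. In this way we obtain:

- a context $C(\cdot)$ of sort $s$ with a hole of sort $a$;
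- a non-empty context $\mathit{succ}(\cdot)$ of sort $b$ with a hole of sort $b$;
- a context $[H|T]$ of sort $a$, with root $f$, whose $j$-th argument contains the hole $H$ of sort $b$ and whose $i$-th argument contains the hole $T$ of sort $a$.

For fixed values of $\vec W$, these operations are injective. We use list notation for the third. Let $\omega$ and $\Omega$ be the infinite terms satisfying $\omega=\mathit{succ}(\omega)$ and $\Omega=[\omega|\Omega]$.

*Step 2. A program for a Conway function.* Let $M\ge1$. For each $r\in\{1,\ldots,M\}$, let integers $1\le d_r\le M_r$ and a bit $c_r$ be given. For $k\ge0$, define

$$g(kM+r)=kM_r+d_r,\qquad c(kM+r)=c_r.$$

Call $n$ *marked* if $c(n)=1$.

Let $A_r$ be the list pattern with $M$ entries and tail $T_r$ whose $r$-th entry is $\mathit{succ}^{c_r}(Z_r)$. Let $B_r$ be the pattern with $M_r$ entries and tail $U_r$ whose $d_r$-th entry is $Z_r$. All other entries are distinct new variables. Consider the program

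$$\begin{aligned}
\mathtt{top}(X,\vec W)&\gets\mathtt{open}(X,Y,\vec W)\\
\mathtt{open}(X,C(L),\vec W)&\gets\mathtt{run}([X|L],\ldots,[X|L],\vec W)\\
\mathtt{run}(A_1,B_1,\ldots,A_M,B_M,\vec W)&\gets\mathtt{run}(T_1,U_1,\ldots,T_M,U_M,\vec W).
\end{aligned}$$

Its only existential variable is $Y$, of sort $s$. It is observationally productive, because a matching step with the only recursive clause shrinks the atom.

Let $S_1$ be the skeleton for $\mathtt{top}(X,\vec W)$ with one node per clause. Let $S_2$ be the skeleton for $\mathtt{run}(L,\ldots,L,\vec W)$ that uses the last clause alone. Both are CoLP proofs: give all entry variables the value $\omega$, all list variables the value $\Omega$, and $Y$ the value $C(\Omega)$.

In both skeletons, all copies of $\vec W$ are equal, and the first call to $\mathtt{run}$ receives $2M$ copies of one list. By induction, call number $k\ge0$ receives, for each $r$, that list with $kM$ entries removed and that list with $kM_r$ entries removed. The unfolding therefore says exactly that the list is an infinite list $[a_1,a_2,\ldots]$ with

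$$a_n=\mathit{succ}^{c(n)}(a_{g(n)})\qquad(n\ge1).\tag{5}$$

In $S_1$ we also have $X=a_1$. The first $N$ calls impose (5) for $n\le NM$ and require only finitely many entries. We draw three conclusions.

**(A)** *$S_2$ is productive.* Its query contains the infinite list.

**(B)** *$S_1$ is productive iff the sequence $1,g(1),g^2(1),\ldots$ has infinitely many marked terms.* If it has, (5) makes $a_1$ infinite. For the converse, let $h(n)\in\mathbb N\cup\{\infty\}$ count the marked terms of $n,g(n),\ldots$. Leave $\vec W$ unbound. Put $a_n=\mathit{succ}^{h(n)}(Z)$ for one fixed variable $Z$ if $h(n)$ is finite, and $a_n=\omega$ otherwise. This solves (5), and the query is finite if $h(1)$ is.

**(C)** *Each skeleton is finitely unifiable iff no cycle of $g$ contains a marked number.* A marked cycle yields, from finitely many equations, $a_n=\mathit{succ}^k(a_n)$ with $k\ge1$. This has no finite solution.

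If there is no marked cycle, fix $N$. Let $h_N(n)$ count the marked terms of $n,g(n),\ldots$ before the first term exceeding $NM$, or all marked terms if none exceeds it. No marked number repeats, so $h_N(n)\le NM$. The finite terms $a_n=\mathit{succ}^{h_N(n)}(Z)$ satisfy (5) for $n\le NM$. A long enough list of them, with a variable tail, solves all equations up to the $N$-th call.

*Step 3. Counter machines.* We use the standard prime encoding (Minsky 1967; Conway 1972). Take a deterministic counter machine with instructions $0,\ldots,m$, starting at instruction $0$. An instruction may jump, increment, test for zero and otherwise decrement, or halt.

Choose distinct primes $p_i$ for the counters and $q_1,\ldots,q_m$ for the instructions other than $0$. Put $q_0=1$, and let $M$ be the product of all these primes. A number $n$ *is at instruction* $\ell\ge1$ if $q_\ell$ is the only instruction prime dividing it. It is at instruction $0$ if none divides it. Its counter values are the exponents of the $p_i$.

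Suppose $n$ is at an instruction $\ell$ that, on these values, passes to $\ell'$ and changes counter $i$ by $\eta\in\{-1,0,1\}$. Put

$$g(n)=n\,p_i^{\eta}\,q_{\ell'}/q_\ell.$$

In all other cases put $g(n)=n$.

The ratio $\kappa_r=g(n)/n$ depends only on the residue $r\in\{1,\ldots,M\}$ of $n$ modulo $M$. Its denominator divides both $M$ and $n$, and hence divides $r$. So $g$ has the form required in Step 2, with $M_r=\kappa_rM$ and $d_r=\kappa_rr$. Starting from any number at instruction $0$, the iterates of $g$ follow the run of the machine. Marking the numbers at a chosen instruction also depends only on residues.

*Step 4. Hardness in Theorem 6.1.* Totality of partial computable functions is $\Pi^0_2$-complete. Given such a function, build a machine that starts with empty counters and evaluates it on $0,1,2,\ldots$ in turn. After each evaluation, it increments a special counter that is never decremented. Mark the numbers at this increment instruction.

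The exponent of the special prime never decreases under $g$, and it increases at marked numbers. So there is no marked cycle, and $S_1$ is finitely unifiable by (C). By (B), $S_1$ is productive iff the function is total.

*Step 5. Hardness in Theorem 6.2.* Given a counter machine $\mathcal M$, add a new instruction $0$ that jumps to its start. Replace halting by a routine that empties every counter and then jumps to $0$. Mark the numbers at instruction $0$.

If $\mathcal M$ halts from empty counters, then $1$ lies on a marked cycle. Conversely, suppose a marked number $n$ lies on a cycle. Its iterates follow a run from instruction $0$, and such a run returns to $0$ only with empty counters. So the counters of $n$ are empty, and $\mathcal M$ halts from empty counters.

By (A) and (C), $S_2$ is a productive CoLP proof that is finitely unifiable iff $\mathcal M$ does not halt. Its program is universal and observationally productive, and has one clause. Since non-halting is not semi-decidable, the theorem follows. ∎
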